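# Instance-Optimal Anytime Regret in Markov Decision Processes with Global Concave Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in an unknown communicating MDP wants a concave function of her average outcome vector to stay near its optimum at all times. Cheung (2019) showed that she must trade imbalance in the outcomes against the cost of alternating between states, and proved worst-case regret bounds. We resolve this trade-off instance by instance. Let $R^*(T)$ be the least expected peak cumulative regret over $T$ steps among all policies, including those that know the model. We give a polynomial-time learner whose cumulative regret, on every instance, is almost surely at most $\mathrm{poly}(S,A,K,\log T)\,(R^*(T)+D)$ for all large $T$. Here $S,A,K$ count states, actions and outcomes, and $D$ is the diameter. If the optimal value is given, the bound holds with high probability at every $T$. The algorithm rounds a second-order fluid relaxation, which we show characterizes $R^*(T)$ to the same accuracy. For semi-algebraic rewards, the optimal regret therefore grows like $T^\alpha$ up to logarithms, and the possible exponents are exactly the rationals in $[0,1/2]$.

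## 1 Introduction

In an MDP with global concave rewards (MDPwGR), each action produces $K$ outcomes, and the agent is judged by a concave function $g$ of their running average. Cheung (2019) introduced this model and identified its characteristic difficulty. Balancing the outcomes requires alternating between actions at different states, and travel between those states is wasteful. His algorithm has cumulative regret $\tilde O(\sqrt T)$ for smooth $g$ and $\tilde O(T^{2/3})$ in general.

Worst-case rates do not say how the agent should alternate in the environment she actually faces. The best anytime regret can be $T^{1/2}$, $T^{1/3}$, $T^{1/4}$ and so on, and attaining it can require many nested time scales. We show that one efficient learner attains the best rate on every instance, up to logarithms. It needs no assumption of smoothness, mixing or non-degeneracy, and its competitor may know the model and use unlimited computation.

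**Related Literature.** Global concave rewards were studied for bandits by Agrawal and Devanur (2014), with fast rates under smoothness by Berthet and Perchet (2017). For constrained average-reward MDPs, $\tilde O(\sqrt T)$ worst-case bounds are due to Chen, Jain and Luo (2022) and, in polynomial time, to Yu, Bae and Lee (2026). Chen (2026) obtains constant regret for resource allocation with a Markov state under regularity conditions. For scalar rewards, Boone (2025) attains the asymptotically optimal expected regret. None of these bounds adapts to the cost of alternation in a general instance.

The closest results come from program verification. For piecewise-linear $g$, keeping the regret below $n$ amounts to keeping several counters nonnegative from initial value $n$. Zuleger (2020) proved that a strongly connected vector addition system with states can do so for either $\Theta(n^k)$ steps, with $k$ an integer, or at least exponentially many. Ajdarów (2025; see also 2026) extended the dichotomy to MDPs, with estimates $n^{k\pm o(1)}$. Like us, he separates mean effects from noise and cancels the noise. These are asymptotic results for known models with integer counters. Our planning bound is non-asymptotic and covers all Lipschitz concave rewards, and we extend it to unknown models.

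Several of our tools have classical roots:

- quadratic performance bounds for queues (Bertsimas, Paschalidis and Tsitsiklis 1994) and moment relaxations in control (Lasserre et al. 2008);
- the determinant potential from linear bandits (Dani, Hayes and Kakade 2008);
- the explore-or-exploit argument of Kearns and Singh (2002);
- the use of a known optimal value (Bubeck, Perchet and Rigollet 2013).

**Organization of the Paper.** Section 2 defines the problem. Section 3 gives the algorithm and the main results. Section 4 analyzes the algorithm for a given target value, and Section 5 removes that input. Sections 6 and 7 give applications and open questions. The appendices contain examples and auxiliary lemmas.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\|z\|_{\Sigma^{-1}}=\|\Sigma^{-1/2}z\|$, and $x^+=\max\{x,0\}$. The symbol $\Lambda$ denotes a polynomial in $S,A,K,\log(2T/\delta)$ with absolute coefficients. It may change between statements, and $\delta=1$ if no $\delta$ is mentioned. We use exact real arithmetic, and count diagonalizing a matrix or solving a polynomial-size convex program involving $g$ as polynomial work. An algorithm is *efficient* if its expected work in $T$ steps is at most $\Lambda T$.

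## 2 Problem Definition

**Dynamics.** There are $S$ states and $SA$ state-action pairs. Playing $(s,a)$ draws the next state and outcome $(s',V)$ from an unknown, arbitrary law $P_{sa}$ on $\mathcal S\times[0,1]^K$. We write $p(\cdot\mid s,a)$ for the law of $s'$ and $v(s,a)$ for the mean of $V$. The agent starts at $s_1$.

**Objective.** The known reward $g:[0,1]^K\to[0,1]$ is concave and, after rescaling, 1-Lipschitz. Let $\bar V_{1:t}$ be the average of the first $t$ outcomes.

**Reachability.** Every state can be reached from every other in at most $D$ expected steps. We take $D\ge1$. The agent does not know $D$.

**Benchmarks and Regret.** Let $\mathrm{opt}$ be the maximum of $g(\sum x(s,a)v(s,a))$ over distributions $x$ on pairs satisfying $\sum_a x(s,a)=\sum_{s',a'}p(s\mid s',a')x(s',a')$ for all $s$. This is the fluid benchmark. Put $\mathrm{Reg}(t)=\mathrm{opt}-g(\bar V_{1:t})$ and

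$$R^*(T)=\inf_\pi\ \mathbb E^\pi\max_{0\le t\le T}\ t\,\mathrm{Reg}(t).$$

The policy $\pi$ is non-anticipatory, but may depend on $P$ and $T$.

Let $d=K+1$, $X_t=(1,V_t)$ and $Z_t=X_1+\dots+X_t$. These vectors lie in the cone $\mathcal K=\{(z_0,z'):0\le z'_i\le z_0\ \forall i\}$. Put $g^*(\theta)=\max_w\{g(w)+\theta^\top w\}$. For a *target* $\gamma\in[0,1]$, define

$$\rho(z)=\max_{\|\theta\|\le1}\{z_0(\gamma-g^*(\theta))+\theta^\top z'\}.$$

By Fenchel duality $\rho(Z_t)=t(\gamma-g(\bar V_{1:t}))$, which we call the *shortfall*. The function $\rho$ is subadditive and positively homogeneous, with $\rho(X_t)\le1$ and $|\rho(z)|\le2\sqrt d\,\|z\|$. In particular, shortfall bounds for consecutive periods add.

Define

$$R_\gamma(T)=\max_s\inf_\pi\mathbb E_s^\pi\max_{0\le t\le T}\rho(Z_t).$$

This is nondecreasing in $\gamma$ and $T$, and $R_{\mathrm{opt}}(T)\le R^*(T)+D$.

The quantity $R^*$ also limits high-probability guarantees. Suppose a policy keeps $t\,\mathrm{Reg}(t)\le b$ for $T$ steps with probability $1/2$. Returning to $s_1$ and restarting after each failure gives $R^*(T)\le2(b+1+D)$.

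**Duality.** Cheung (2019, Appendices A.1–A.2) shows that there are $\theta^*,\phi^*,h^*$ with $\|\theta^*\|\le1$, $\mathrm{opt}=g^*(\theta^*)+\phi^*$ and $\max h^*-\min h^*\le2\sqrt KD$, such that

$$\chi=\phi^*+\theta^{*\top}V+h^*(s)-h^*(s')$$

has nonnegative mean under every pair $(s,a)$. Consequently,

$$\rho(Z_t)\ge t(\gamma-\mathrm{opt})+\sum_{q\le t}\chi_q-2\sqrt KD.\tag{2.1}$$

## 3 Challenges of Instance Optimality, and the Algorithm

**Challenges.** Alternation can be nested, as in the nested loops of vector addition systems. For $K\ge2$, let $\mathcal M_K$ have states $\sigma\in\{\pm1\}^{K-1}$, and set $\sigma_K=1$. Action $i\in\{1,\dots,K\}$ has outcome $(\mathbf 1+\sigma_ie_i)/2$ and, if $i>1$, flips $\sigma_{i-1}$.

**Claim 3.1.** *(i) On $\mathcal M_K$ with $g(w)=1-\|w-\mathbf 1/2\|_\infty$, we have $R^*(T)=\Theta(T^{1/K})$.*

*(ii) On $\mathcal M_2$ with $g(w)=1-\frac12(|w_1-\frac12|^p+|w_2-\frac12|)$ and $p\ge1$, we have $R^*(T)=\Theta(T^{1/(p+1)})$.*

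The proof is in Appendix A. To match such rates in general, a learner must find the directions in which imbalance is cheap, and cancel the noise in the others. She cannot afford the usual $\sqrt T$ cost of summing confidence widths. Dynamic programming over $Z_t$ takes time exponential in $K$, even when $P$ is known.

**Killed Models.** Fix $\gamma$ and $T$. A *killed model* $\mathcal N=(P,k)$ adds rates $k_{sa}\in[1/T,1]$. When $(s,a)$ is played, an independent coin ends the run with probability $k_{sa}$, and that step's outcome is not counted. Let $R(\mathcal N)=\max_s\inf_\pi\mathbb E_s^\pi\sup_t\rho(Z_t)$, with the supremum over the run. Then

$$R(P,k)\le2R_\gamma(T).\tag{3.1}$$

To see this, restart a near-optimal policy every $T$ steps. The $i$th restart occurs with probability at most $e^{-i}$.

**Second-Order Relaxation.** A matrix $\Sigma\succeq dI$ describes the room available for imbalance. Put $U=\Sigma^{-1/2}X$, so that $\|U\|\le1$. A *move* $j$ is either a pair or a fictitious *deposit* $(s,i,\pm)$, where $i$ is one of the $d$ coordinates. Let $\mathcal J_s$ be the set of moves at $s$. Write

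$$Y_j=\begin{pmatrix}f_j&y_j^\top\\y_j&Q_j\end{pmatrix},\qquad L_U=\begin{pmatrix}1&0\\U&I\end{pmatrix},\qquad E_0=\begin{pmatrix}1&0\\0&0\end{pmatrix},$$

and let $c(z)=\rho(z)^++z_0/T$. The convex program $(\mathsf P_{\Sigma,s_0})$ minimizes $\sum_{j\text{ deposit}}c(\Sigma^{1/2}y_j)$ over $Y_j\succeq0$, subject to

$$\sum_{j\in\mathcal J_s}Y_j=\mathsf 1(s=s_0)E_0+\sum_{j\text{ pair}}(1-k_j)\,\mathbb E_j\big[\mathsf 1(s'=s)L_UY_jL_U^\top\big]\quad\text{for all }s,\tag{3.2}$$

$$\operatorname{tr}Q_j\le4df_j\quad\text{for all }j,\tag{3.3}$$

$$\pm(y_j)_i\ge f_j,\qquad\Sigma^{1/2}y_j\in\mathcal K\quad\text{for }j=(s,i,\pm).\tag{3.4}$$

It depends on $P$ only through the *moments* $\mathbb E_j[\mathsf 1(s'=s)XX^\top]$. Summing the top-left entries of (3.2) gives $\sum_{\text{pairs}}k_jf_j+\sum_{\text{deposits}}f_j=1$, so the feasible set is compact. Define

$$\Phi(\mathcal N)=\sup_{\Sigma\succeq dI}\max_{s_0}\mathrm{val}(\mathsf P_{\Sigma,s_0}).$$

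**Stages.** Let $M=\lceil(2SAK\log_2(2T))^C\rceil$ for a large absolute constant $C$. Let $Y^s$ solve $(\mathsf P_{\Sigma,s})$, and let $\Pi(s,s')$ be the total $f$-mass of its deposits at $s'$. The matrix $\Pi$ is substochastic. Solve $\nu=\mathbf 1+(1-1/M)\Pi^\top\nu$ and put $Y=\sum_s\nu_sY^s$.

Since $\sum_s\nu_s\le SM$, the solution $Y$ has deposit mass at most $SM$ and cost at most $SM\Phi(\mathcal N)$. It satisfies (3.2)–(3.4) with $\mathsf 1(s=s_0)$ replaced by

$$\nu_s=1+(1-1/M)\sum_{j\text{ deposit at }s}f_j.\tag{3.5}$$

A *stage* uses the moves with $f_j>0$ and ends in a terminal state $\star$.

- A pair acts as in $\mathcal N$. If killed, it has $s'=\star$ and $U=0$.
- A deposit takes no time, has increment $U=-y_j/f_j$, and records the vector $\mu_j=\Sigma^{1/2}y_j/f_j$. It leads to $\star$ with probability $1/M$, and otherwise leaves the state unchanged.

Thus, throughout a stage,

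$$\sum X=\sum_{\text{deposits made}}\mu_j+\Sigma^{1/2}\sum U.\tag{3.6}$$

Section 4.1 constructs a policy STEER that keeps $\sum U$ small.

**Algorithm.** The deposited vectors have small shortfall and form a reserve. Once it holds many copies of $\mu$, the agent can cheaply deviate in either direction $\pm\mu$. The planner enlarges $\Sigma$ accordingly.

> **Algorithm 1: PLAN$(\mathcal N)$.** Set $\Sigma_1=dI$ and $\bar m=\lceil11d\log_2(TM)\rceil$. For $m=1,\dots,\bar m$:
> 1. Compute $Y$ for $\Sigma_m$ and run a stage with STEER. If a pair is killed, the run is over.
> 2. Otherwise let $\mu^{(m)}$ be the vector deposited most often in the stage, and set $\Sigma_{m+1}=\Sigma_m+\mu^{(m)}\mu^{(m)\top}$.
>
> After $\bar m$ stages, act arbitrarily until killed.

The learner uses kill rates to stop trusting an estimate before its error can matter. Its parameters $\Gamma,\kappa,N_0$ are polynomially bounded in $S,A,K,\log(2T)$ and are fixed in Section 4.

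> **Algorithm 2: HOLD$(\gamma,R,T,\delta)$.** Run for at most $T$ steps. Make up to $\lceil\log_2(2/\delta)\rceil$ attempts, and *give up* if all are exhausted. Each attempt starts without data and has $N_0$ epochs. In each epoch:
> 1. Let $n_{sa}$ be the largest power of two not exceeding the number of samples of $(s,a)$. Let $\hat P_{sa}$ be the empirical law of the first $n_{sa}$ samples, and put $k_{sa}=\min\{1,\kappa/n_{sa}\}$. Unsampled pairs have $n_{sa}=0$ and $k_{sa}=1$.
> 2. Run PLAN$(\hat P,k)$ in the real MDP, simulating the kill coins. A killed action is still executed and yields a sample.
> 3. End the epoch at the kill, or as soon as the epoch's shortfall exceeds $17\Gamma R$.

**Main Results.** All our learners are sequences of calls to HOLD, with a little uniform exploration in Theorem 3.2.

**Theorem 3.2 (Instance optimality).** *There is an efficient algorithm, given only the states, the actions and $g$, such that on every communicating instance, almost surely,*

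$$\max_{t\le T}\ t\,\mathrm{Reg}(t)\le\Lambda\cdot(R^*(T)+D)\qquad\text{for all sufficiently large }T.$$

The polynomial $\Lambda$ is universal. Only the time from which the bound holds depends on the instance and the run. Either of two kinds of side information removes this delay.

**Theorem 3.3 (Every horizon).** *There are efficient algorithms with the following guarantees. Each holds with probability $1-\delta$, simultaneously for all $T$.*

*(a) Given a target $\gamma$, we have $T(\gamma-g(\bar V_{1:T}))\le\Lambda\cdot(R_\gamma(T)+1)$ in every MDP, communicating or not. In particular, given $\mathrm{opt}$, we have $T\,\mathrm{Reg}(T)\le\Lambda\cdot(R^*(T)+D)$.*

*(b) Given a nondecreasing function $R(\cdot)\ge R^*(\cdot)+D$, we have $T\,\mathrm{Reg}(T)\le\Lambda R(T)$.*

**Claim 3.4.** *For every learner without side information and every large $T$, there is an instance with $S=K=1$ and $A=2$ on which $\mathbb E[T\,\mathrm{Reg}(T)]=\Omega(T^{1/4})\,(R^*(T)+1)$.*

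So the delay in Theorem 3.2 is unavoidable. The proof is in Appendix A.

Finally, let $\Phi(T)=\Phi(P,k)$ for $\gamma=\mathrm{opt}$ and $k\equiv1/T$.

**Theorem 3.5 (The relaxation is tight).** *For every communicating instance and every $T$,*

$$\Phi(T)\le2(R^*(T)+D)+1,\qquad R^*(T)\le\Lambda\cdot(\Phi(T)+1).$$

## 4 Analysis, with Focus on a Given Target

In this section, $x\lesssim y$ hides a polynomial in $S,A,K,\log(2T),\log M$ whose coefficients and degree do not depend on $C$. Taking $C$ large makes each such factor at most $\sqrt M/100$.

**Lemma 4.1.** $\Phi(\mathcal N)\le R(\mathcal N)+1\le T+1$.

*Proof.* Run any policy from $s_0$ and let $W=\Sigma^{-1/2}Z_t$. When $\|W\|_\infty$ first reaches 1, play a deposit matching such a coordinate and its sign, and stop. Let $Y_j$ be the expected sum of $(1,W)(1,W)^\top$ over the plays of $j$.

Counting arrivals at each state gives (3.2). The bound $\|W\|_\infty\le2$ gives (3.3), and (3.4) holds by construction. By Jensen's inequality and homogeneity, the cost is at most $\mathbb E\sup_t\rho(Z_t)$ plus $1/T$ times the expected length of the run. That length is at most $T$. ∎

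The next three propositions are proved in Sections 4.1–4.3. Each holds from any starting state.

**Proposition 4.2.** *There is an efficient policy STEER, using only $Y$, $\Sigma$, $k$ and the moments of $\mathcal N$, with two properties.*

*(i) Each deposit $j$ is played at most $2f_j$ times in expectation.*

*(ii) With probability at least $1-1/M$, all partial sums of $U$ in the stage have norm at most $H$, where $H\lesssim\sqrt M$.*

**Proposition 4.3.** *With probability at least $0.9$, PLAN$(\mathcal N)$ run in $\mathcal N$ keeps $\sup_t\rho(Z_t)\le\Gamma(\Phi(\mathcal N)+1)$, where $\Gamma\lesssim M$.*

**Proposition 4.4.** *Let $R\ge1$. The shortfall of HOLD$(\gamma,R,T,\delta)$ never exceeds $\Lambda R$. If $R\ge R_\gamma(T)$, it gives up with probability at most $\delta$.*

*Proof of Theorem 3.3(a).* Use blocks of lengths $2^i$, $i\ge0$, and let $\delta_i=\delta2^{-i-1}$. In block $i$, call HOLD$(\gamma,R,2^i,\delta_i)$ with $R=1,2,4,\dots$, doubling whenever it gives up, until the block ends. With probability $1-\delta_i$, no call has $R>2(R_\gamma(2^i)+1)$. Block $i$ starts at time $2^i$, so summing over calls and blocks proves the bound. ∎

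*Proof of Theorem 3.5.* The first inequality follows from Lemma 4.1 and (3.1). For the second, run PLAN for the true model with simulated kills. Restart at each kill, or when the run's shortfall exceeds $B=\Gamma(\Phi(T)+1)$. Each run contributes at most $B+1$ and ends in a kill with conditional probability at least $0.9$. One kill is expected in $T$ steps, so at most $2/0.9$ runs begin in expectation. ∎

### 4.1 Proof of Proposition 4.2

Put

$$f(s)=\sum_{j\in\mathcal J_s}f_j,\qquad \pi(j\mid s)=f_j/f(s),\qquad F_{uv}=\sum_{j\in\mathcal J_u}f_j\Pr\nolimits_j(s'=v).$$

By (3.2) and (3.5), $f(s)=1+\sum_uF_{us}$. Every move leads to $\star$ with probability at least $1/(TM)$. Hence $f_j$ is the expected number of plays of $j$ under $\pi$, summed over $S$ stages, one started at each state. The total flow into $\star$ is $S$.

In sums over $j$, we write $s$ for the state of $j$. Under $\mathbb E_j$, let $W$ be independent of $(s',U)$, with mean $y_j/f_j$ and second moment $Q_j/f_j$. Then $\mathbb E_j\|W\|^2\le4d$, and $\|U\|\le2\sqrt d$ for every move.

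Take polynomials $\psi_s$ of degree at most two, with $\psi_\star=0$. Pairing their coefficients with (3.2) and using (3.5) gives

$$\sum_jf_j\mathbb E_j[\psi_{s'}(W+U)-\psi_s(W)]=-\sum_s\psi_s(0)+\sum_{j\text{ deposit}}f_j\mathbb E_j[\psi_{s'}(W-\mathbb E_jW)-\psi_{s'}(0)].\tag{4.1}$$

**Step 1: alternation is frequent enough.** Let $h(s)=\mathbb E_s^\pi\sum U$ over a stage, with $h(\star)=0$. We claim that $\|h(s)\|\le8S\sqrt d$.

Project all vectors onto a unit direction. Let $0\le a<a'$ be consecutive values of $h$ on $\mathcal S\cup\{\star\}$, and let $\mathcal B=\{s:h(s)\ge a'\}$. The flow $F$ out of $\mathcal B$ equals $|\mathcal B|$ plus the flow into it. Sum the equation $h(s)=\mathbb E^\pi[U+h(s')]$ over $\mathcal B$ with weights $f(s)$. Internal transitions cancel, leaving

$$\sum_{j:\,s\in\mathcal B}f_j\mathbb E_jU\ge(a'-a)F.$$

Now apply (4.1) with $\psi_s(w)=\mathsf 1(s\in\mathcal B)w$. Its right side vanishes. So the displayed sum equals the flow-weighted total of $W+U$ over transitions leaving $\mathcal B$, minus that over transitions entering it. This is at most $8\sqrt d\,F$. Each of the at most $S$ gaps is therefore at most $8\sqrt d$, proving the claim.

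Put $\xi=U+h(s')-h(s)$ and $\bar\xi_j=\mathbb E_j\xi$. Then $\|\xi\|\lesssim1$ and $\sum_{j\in\mathcal J_s}f_j\bar\xi_j=0$. By telescoping, it suffices to control the partial sums of $\xi$.

**Step 2: the noise can be corrected.** Take vectors $b_s$ with $\|b_s\|\le1$ and $b_\star=0$, and let $\psi_s(w)=(b_s^\top(w+h(s)))^2$. The right side of (4.1) is at most $4dSM$. With $\tilde W=W+h(s)$,

$$\psi_{s'}(W+U)-\psi_s(W)\ge(b_s^\top\xi)^2+2(b_s^\top\tilde W)(b_s^\top\xi)-2\|b_{s'}-b_s\|\,\|\tilde W+\xi\|^2.$$

Since $\tilde W$ is independent of $(s',\xi)$, we obtain

$$\sum_jf_j\mathbb E_j(b_s^\top\xi)^2\lesssim M+\sum_jf_j|b_s^\top\bar\xi_j|+\sum_{u,v\in\mathcal S}F_{uv}\|b_u-b_v\|.\tag{4.2}$$

**Step 3: correction channels.** Give the complete graph on $\mathcal S$ the weights $\omega_{uv}=1+F_{uv}+F_{vu}$, and take a maximum spanning tree $\mathcal T$. Every edge on the tree path from $u$ to $v$ has weight at least $\omega_{uv}$. So the last sum in (4.2) is at most $S^2\sum_{uv\in\mathcal T}\omega_{uv}\|b_u-b_v\|$.

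For each state $r$, define the positive definite form

$$\mathcal E_r(b)=M^2\|b_r\|^2+\sum_j(f_jb_s^\top\bar\xi_j)^2+\sum_{uv\in\mathcal T}\omega_{uv}^2\|b_u-b_v\|^2.$$

Define $G_r\succ0$ by $\|G_r\vartheta\|^2=\min\{\mathcal E_r(b):b_r=\vartheta\}$, and fix an orthonormal eigenbasis of $G_r$. A *channel* consists of a state $r$ and one of these eigenvectors $\vartheta$, with eigenvalue $\lambda$. There are $Sd$ channels.

Radially projecting each $b_s$ onto the unit ball does not increase $\mathcal E_r$. We may therefore apply (4.2) to the minimizer for $b_r=\vartheta$. Cauchy–Schwarz gives

$$\sum_{j\in\mathcal J_r}f_j\mathbb E_j(\vartheta^\top\xi)^2\lesssim\lambda.\tag{4.3}$$

Also, $|\lambda\vartheta^\top b_r|\le\|G_rb_r\|\le\mathcal E_r(b)^{1/2}$ for every $b$. A least-norm solution of a linear system thus gives scalars $\beta_j$ and vectors $\beta^0,\beta^{uv}$, all of norm at most one, such that for every $b$,

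$$\lambda\vartheta^\top b_r=M\beta^{0\top}b_r+\sum_j\beta_jf_j\bar\xi_j^\top b_s+\sum_{uv\in\mathcal T}\omega_{uv}\beta^{uv\top}(b_u-b_v).$$

Substitute $b_s=x_sz$ for scalars $x_s$ and maximize over unit vectors $z$:

$$\Big\|\sum_jx_s\beta_jf_j\bar\xi_j-\lambda x_r\vartheta\Big\|\le M|x_r|+\sum_{uv\in\mathcal T}\omega_{uv}|x_u-x_v|.\tag{4.4}$$

In words, the states can jointly produce a correction along $\vartheta$, provided neighbors carry out nearly equal amounts $x_s$ of it.

**Step 4: the policy.** Let $\zeta=\xi-\mathbb E[\xi\mid\text{past}]$ be the innovation of a step, where the conditioning precedes the choice of move. Let $\Xi_r$ be the sum of the innovations at past visits to $r$.

Each channel roots $\mathcal T$ at its state $r$ and keeps a register $x_s$ for every state, initially zero. It has speeds

$$\eta_s=M^{-1/2}(1+1/S)^{\mathrm{depth}(s)}\le3M^{-1/2}.$$

At a visit to $s$, each channel moves $x_s$ as far as possible toward a goal, by at most $\eta_s/f(s)$. The goal is $-\vartheta^\top\Xi_r/\lambda$ if $s=r$, and the parent's register otherwise. Write $\Delta x_s$ for the change, and put

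$$\epsilon_j=f(s)\sum_{\text{channels}}\beta_j\Delta x_s,\qquad\bar\epsilon=\sum_{j\in\mathcal J_s}\pi(j\mid s)\epsilon_j.$$

STEER plays $j$ with probability $\pi(j\mid s)(1+\epsilon_j-\bar\epsilon)$. It follows that

$$\mathbb E[\xi\mid\text{past}]=\sum_{\text{channels}}\Delta x_s\sum_{j\in\mathcal J_s}\beta_jf_j\bar\xi_j.$$

Sum over time, expand each $\Xi_r$ in the eigenbasis of $G_r$, and use (4.4):

$$\Big\|\sum\xi\Big\|\le\sum_{\text{channels}}\Big(|\vartheta^\top\Xi_r+\lambda x_r|+M|x_r|+\sum_{uv\in\mathcal T}\omega_{uv}|x_u-x_v|\Big).\tag{4.5}$$

STEER's probabilities are within factors $1\pm6Sd/\sqrt M$ of $\pi$. By Lemma B.1, its hitting probabilities from any history are within a factor $1+\varepsilon$ of those of $\pi$, where $\varepsilon=1/(100S)$. The expected number of plays of deposit $j$ is $M$ times the probability that $j$ ends the stage. This proves (i).

**Step 5: bounding (4.5).** Except with probability $M^{-2}$, the stage has at most $\lceil2TM\ln M\rceil$ moves. Each bound below fails with probability at most $e^{-\iota}$ for a given range of consecutive visits. A choice $\iota=O(\log(TM))$ therefore makes all of them hold together with probability $1-1/M$.

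*First term.* Let $q=\vartheta^\top\Xi_r+\lambda x_r$ and $a=\lambda/(\sqrt Mf(r))$. At each visit to $r$, the register moves $q$ toward zero by $\min\{|q|,a\}$, and then $\vartheta^\top\zeta$ is added.

This increment has size $\lesssim1$ and, by (4.3), conditional variance $\lesssim a\sqrt M$. Hence $\mathbb E[e^{\pm\tau\vartheta^\top\zeta}\mid\text{past}]\le e^{\tau a}$ for some $\tau$ with $1/\tau\lesssim\sqrt M$. So the increments at any $n$ consecutive visits sum to at most $an+\iota/\tau$ in absolute value.

If $q>0$, go back to the last visit at which $q\le0$ just after the register moved. Every later visit subtracted the full amount $a$. Thus $q\le\max\|\zeta\|+\iota/\tau\lesssim\sqrt M$. The case $q<0$ is symmetric.

*Second term.* Under $\pi$, a visit to $s$ is the last one with probability at least $1/f(s)$. Under STEER this probability is at least $1/(2f(s))$. So the number $N_s$ of visits satisfies

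$$N_s/f(s)\lesssim1.\tag{4.6}$$

Therefore $M|x_r|\le\sqrt M\,N_r/f(r)\lesssim\sqrt M$.

*Third term.* Let $u$ be the parent of $v$. Let $I$ be the time interval since their registers last agreed, and let $t_s=N_s(I)/f(s)$, where $N_s(I)$ counts visits in $I$. Each visit to $v$ in $I$ reduced the gap by the full amount allowed. Hence

$$|x_u-x_v|\le\eta_u\big(t_u-(1+1/S)t_v\big).\tag{4.7}$$

Call a visit to $u$ *closing* if $v$ or $\star$ is reached before the next visit to $u$. Let $p_u$ be the probability of this under $\pi$, and put $n_u=f(u)p_u$. Make the symmetric definitions for $v$.

The number $n_u$ is the expected count of closing visits to $u$ in the $S$ stages of $\pi$. Closing visits to $u$ and $v$ alternate, so $n_v\le n_u+S$. Each transition $u\to v$ is a closing visit to $u$. Each transition $v\to u$ is followed by its own closing visit to $u$, and so is the start at $u$. Thus $n_u\ge\max\{1,F_{uv},F_{vu}\}\ge\omega_{uv}/3$.

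Under STEER, each visit is closing with conditional probability within a factor $1+\varepsilon$ of its value under $\pi$. Whether it is closing is known by the next visit. Chernoff's bound for adapted indicators shows that every interval $I$ contains

- at least $(1-3\varepsilon)n_ut_u-\iota/\varepsilon$ closing visits to $u$, and
- at most $(1+3\varepsilon)n_vt_v+\iota/\varepsilon$ closing visits to $v$.

These counts differ by at most one, so

$$(1-3\varepsilon)n_ut_u\le(1+3\varepsilon)(n_u+S)t_v+1+2\iota/\varepsilon.$$

Since $(1+3\varepsilon)/(1-3\varepsilon)\le1+1/S$, (4.6) gives $n_u(t_u-(1+1/S)t_v)\lesssim1$. By (4.7), $\omega_{uv}|x_u-x_v|\lesssim1$.

All three terms are $\lesssim\sqrt M$, which proves (ii). ∎

### 4.2 Proof of Proposition 4.3

Consider three events.

1. Proposition 4.2(ii) holds in every stage.
2. No stage is ended by one of its first $2Sd\bar mH$ deposits.
3. The sum of $c(\mu_j)$ over all deposits made is at most $C_0=100\bar mSM\Phi(\mathcal N)$.

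The first two fail with total probability at most $\bar m(1+2Sd\bar mH)/M\lesssim M^{-1/2}$. By Proposition 4.2(i), the expected cost of a stage is at most $2SM\Phi(\mathcal N)$. So the third fails with probability at most $0.02$. Assume that all three hold.

*The run is killed within $\bar m$ stages.* Suppose not. By (3.4), $\|\mu^{(m)}\|_{\Sigma_m^{-1}}\ge1$, so each stage at least doubles $\det\Sigma_m$. Also $\mu^{(m)}\in\mathcal K$ and $c(\mu^{(m)})\le C_0$, so $\|\mu^{(m)}\|\le\sqrt d\,TC_0$. Lemma 4.1 gives $C_0\le M^4T$. Hence

$$2^{\bar m}\le(1+\bar mT^2C_0^2)^d\le(TM)^{10d},$$

contradicting the choice of $\bar m$.

*The reserve absorbs the errors.* At any time in stage $m$, (3.6) expresses $Z_t$ as the sum of all deposits plus a vector $e$. The matrices $\Sigma_i$ increase, so $\|e\|_{\Sigma_m^{-1}}\le\bar mH$.

Write $\Sigma_m=BB^\top$ with $B=[\sqrt dI,\mu^{(1)},\dots,\mu^{(m-1)}]$. The vector $(e_0,a)=B^\top\Sigma_m^{-1}e$ has norm at most $\bar mH$, and

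$$e=\sqrt d\,e_0+\sum_{i<m}a_i\mu^{(i)}.$$

There are $2Sd$ deposit moves, so each $\mu^{(i)}$ was deposited at least $\bar mH\ge|a_i|$ times. Thus $Z_t-\sqrt d\,e_0$ is a combination of the deposits made, with coefficients in $[0,2]$. Sublinearity gives

$$\rho(Z_t)\le2d\bar mH+2C_0\lesssim M(\Phi(\mathcal N)+1).\qquad∎$$

### 4.3 Proof of Proposition 4.4

Set

$$\delta_0=\frac1{40SA\log_2(2T)},\qquad\kappa=\frac{400(Sd^2)^2}{\delta_0^2},\qquad N_0=\big\lceil25\big(SA(\kappa+1)\log_2(4T)+1\big)\big\rceil.$$

Each epoch contributes at most $17\Gamma R+1$, which proves the first assertion. For the second, it suffices to show that an attempt with unlimited epochs uses at most $N_0$ of them in $T$ steps, with probability at least $0.9$.

Write $\mathrm{aff}(P,P')=\int\sqrt{dP\,dP'}$. Call an epoch *good* if, for each pair with $k_{sa}<1$, some law $P'_{sa}$ has the same moments as $\hat P_{sa}$ and satisfies $\mathrm{aff}(P_{sa},P'_{sa})\ge1-k_{sa}/200$. Goodness is determined when the epoch begins. Apply Lemma B.2 to the features $\mathsf 1(s'=s)XX^\top$, for each pair and each dyadic sample size. With probability $0.95$, all epochs are good.

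*A good epoch ends in a kill with probability at least $0.8$.* Let $\mathcal N=(P,k)$ and $\mathcal N'=(P',k)$. By Lemma B.3, the runs of any policy in these two models are within total variation $0.1$.

By (3.1) and Markov's inequality, from each state some policy exceeds shortfall $5R$ with probability at most $0.5$ in $\mathcal N$, and hence at most $0.6$ in $\mathcal N'$. Restarting whenever this happens gives $R(\mathcal N')\le2.5(5R+1)\le15R$. By Lemma 4.1, $\Phi(\mathcal N')+1\le17R$.

PLAN uses the laws only through their moments, so PLAN$(\hat P,k)$ and PLAN$(\mathcal N')$ are the same policy. By Proposition 4.3, it stays within $17\Gamma R$ until killed with probability at least $0.9$ in $\mathcal N'$. In $\mathcal N$ this probability is at least $0.8$.

*Kills are few.* Fix a pair and a value $n$, and consider the epochs with $n_{sa}=n$. Samples $n+1,\dots,2n$ of the pair cause at most $\kappa$ kills in expectation. Later samples cause at most one, since the next epoch then has a larger $n_{sa}$. The expected number of kills in $T$ steps is therefore at most $SA(\kappa+1)\log_2(4T)$.

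Allowing for one unfinished epoch, the expected number of good epochs is at most $N_0/20$. Markov's inequality completes the proof. ∎

Every epoch takes at least one real step. It has at most $\bar m$ stages, each with at most $M$ deposits in expectation. Thus HOLD is efficient.

## 5 Extensions to an Unknown Optimal Value

### 5.1 Proof of Theorem 3.3(b)

By using doubling blocks, it suffices to treat a given horizon $T$ and a number $R\ge R^*(T)+D$. Let $\delta'$ be a sufficiently high power of $\delta/(2T)$. Let $\Lambda_0$ be the factor in Proposition 4.4 for $\delta'$, and put $B=(\Lambda_0+2\sqrt K)R$.

Maintain an interval for $\mathrm{opt}$, initially $[0,1]$. Let $\gamma$ be its midpoint and $\Delta$ its width. Make $\lceil\log_2(1/\delta')\rceil$ calls to HOLD$(\gamma,R,T,\delta')$, cutting each off after $\lceil8B/\Delta\rceil$ steps.

- If any call gives up, lower the upper endpoint to $\gamma$.
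- Otherwise, raise the lower endpoint to $\gamma-\Delta/4$.

Once $\Delta\le1/T$, run HOLD at the lower endpoint until time $T$.

If $\gamma\le\mathrm{opt}$, then $R_\gamma(T)\le R$, so each call gives up with probability at most $\delta'$. If $\gamma-\Delta/4>\mathrm{opt}$, optional stopping in (2.1) bounds a call's expected duration by $4B/\Delta$. It then reaches its cutoff with probability at most $1/2$.

There are $O(\log(2T))$ rounds. So with probability $1-\delta$, the interval always contains $\mathrm{opt}$ and the final call does not give up. Each search call then has cumulative regret at most $\Lambda_0R+(8B/\Delta+1)\Delta/2\le5B+1$. The final call has at most $\Lambda_0R+1$. Summing proves the bound. ∎

### 5.2 Proof of Theorem 3.2

We show that either $\sqrt T$ is the right budget, or $\mathrm{opt}$ can eventually be identified exactly. For a set $I$ of pairs, let $\gamma_I\in[-\infty,\infty)$ be the infimum of $g^*(\theta)+\phi$ over triples $(\theta,\phi,h)$ with $\|\theta\|\le1$ and

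$$\phi+\theta^\top V+h(s)-h(s')=0\quad\text{almost surely under each }(s,a)\in I.\tag{5.1}$$

Constants in the next lemma depend on the instance.

**Lemma 5.1.** *Always $R^*(T)=O(\sqrt T)$. If no $\gamma_I$ equals $\mathrm{opt}$, then $R^*(T)=\Omega(\sqrt T)$.*

*Proof.* An optimal fluid solution, with mean outcome $v^*$, is a mixture of the invariant laws of the recurrent classes of a stationary policy. Visit these classes cyclically, spending $\lceil w\sqrt T\rceil$ steps in a class of weight $w$. There are $O(\sqrt T)$ switches.

By the Poisson equation on each class, $\sum_{q\le t}V_q-tv^*$ is a martingale with bounded increments, plus $O(\sqrt T)$, plus a term bounded by a constant times the total travel time. Doob's inequality and the Lipschitz property give the upper bound.

For the lower bound, let $I$ be the set of pairs under which $\chi=0$ almost surely. Then $\gamma_I\le\mathrm{opt}$. Suppose an optimal fluid solution were supported on $I$. Averaging (5.1) over it would give $\phi=-\theta^\top v^*$, and so $\gamma_I\ge g(v^*)=\mathrm{opt}$. By hypothesis, then, every optimal solution has mass outside $I$.

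Suppose that, along a sequence of horizons, some policies have expected peak regret $o(\sqrt T)$. Along a subsequence their expected pair frequencies converge. The limit is feasible, and it is optimal by Jensen's inequality. Hence $\mathbb E\sum_t\chi_t^2=\Omega(T)$.

Split $\sum_t\chi_t$ into its nonnegative conditional means and a martingale $N_T$. By (2.1), the means have expected total $o(\sqrt T)$. They are bounded, so $\mathbb EN_T^2=\Omega(T)$. Bounded increments give $\mathbb EN_T^4=O(T^2)$. By Hölder's inequality,

$$2\,\mathbb EN_T^+=\mathbb E|N_T|\ge(\mathbb EN_T^2)^{3/2}/(\mathbb EN_T^4)^{1/2}=\Omega(\sqrt T).$$

By (2.1), the peak regret is at least $N_T^+-2\sqrt KD$, a contradiction. ∎

**The algorithm.** Fix an ordering of the sets $I$. Block $i$ has length $2^i$ and confidence parameter $2^{-i-1}$.

1. Play $i$ uniformly random actions.
2. Let $n$ be the least sample count of any pair so far, or 1 if that is zero. Let $\hat\gamma$ be the fluid value of the empirical model, with arbitrary laws for unsampled pairs.
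3. For the first $2^i$ sets $I$, compute $\hat\gamma_I$ by imposing (5.1) only on the transitions observed so far.
4. If some $\hat\gamma_I\in[0,1]$ is within $n^{-1/4}$ of $\hat\gamma$, finish the block with the procedure of Theorem 3.3(a) at that target. Otherwise use Section 5.1 with $R=(i+1)2^{i/2}$.

Only a basis of the observed equations needs to be stored. Step 3 solves at most one program per time step on average, so the algorithm is efficient.

**Analysis.** The following statements hold almost surely.

First, $n\to\infty$. Indeed, $S$ random steps sample any given pair with probability bounded below.

Second, $|\hat\gamma-\mathrm{opt}|=O(n^{-1/3})$. The empirical means and transition probabilities have errors $O(n^{-1/3})$, by the law of the iterated logarithm. The empirical diameter is eventually at most $2D$, by continuity of the hitting times of fixed shortest-path policies. Averaging each model's dual inequalities over an optimal fluid solution of the other model gives the claim.

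Third, eventually $\hat\gamma_I=\gamma_I$ for every $I$. The solution spaces of the observed linear equations decrease. While such a space exceeds that of (5.1), a further sample of some pair in $I$ reduces its dimension with positive probability.

There are finitely many values $\gamma_I$. If one equals $\mathrm{opt}$, all late blocks use exactly that target. If none does, all late blocks use $R=(i+1)2^{i/2}$, and Lemma 5.1 gives

$$R^*(2^i)+D\le R\le i^2R^*(2^i)\qquad\text{for large }i.$$

By Borel–Cantelli, in either case all but finitely many blocks have peak regret at most $\mathrm{poly}(S,A,K,i)\,(R^*(2^i)+D)$. Sum over $2^i\le T$. The exceptional blocks contribute a finite amount, which an extra factor $\log T$ eventually absorbs. ∎

## 6 Applications

### 6.1 The possible rates of anytime regret

Call $g$ *semi-algebraic* if its graph is a finite Boolean combination of polynomial inequalities. Examples include max-min fairness and Euclidean or squared Euclidean distance to a polyhedral target set.

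**Corollary 6.1.** *Every communicating instance with semi-algebraic $g$ has a rational $\alpha\in[0,1/2]$ with $R^*(T)+1=\tilde\Theta(T^\alpha)$. The learner of Theorem 3.2 attains $\mathrm{Reg}(T)=\tilde O(T^{\alpha-1})$ almost surely. Every rational in $[0,1/2]$ occurs.*

*Proof.* The moments of the instance and $\mathrm{opt}$ are fixed real numbers. By the Tarski–Seidenberg theorem, $\Phi(T)$ is a semi-algebraic function of real $T\ge1$. A positive semi-algebraic function of one variable is asymptotic to $cT^\alpha$ with $\alpha$ rational. Apply this to $\Phi+1$ and use Theorem 3.5. Lemma 5.1 gives $\alpha\le1/2$. Claim 3.1(ii) realizes every positive rational exponent up to $1/2$, and a constant $g$ realizes zero. ∎

### 6.2 Minimax rates over arbitrary classes

Take any class of instances with given $S,A,K$ and diameter at most $D$. Apply Theorem 3.3(b) with $R(T)=D+\sup R^*(T)$, where the supremum is over the class. Up to a factor $\Lambda$ and an additive $D$, the minimax anytime regret of learning in the class equals its worst known-model regret. Finding the minimax rate in $T$ is therefore purely a control problem.

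### 6.3 Safety stock for replenishable resources

Let resource $i$ change by $2V_i-1$ at each step. With $g(w)=\min_iw_i$ and $\gamma=1/2$, the largest net depletion is $2\rho(Z_t)$.

Suppose that, from every state, some policy avoids a stockout for $T$ steps with probability $1/2$, starting with $b$ units of each resource. Restarting after each failure gives $R_\gamma(T)\le b+1$. By Theorem 3.3(a), a learner who does not know the dynamics avoids a stockout with probability $1-\delta$ from initial stock $\Lambda\cdot(b+1)$. No positive-drift or Slater condition is needed.

## 7 Some Concluding Thoughts

Up to the factor $\Lambda$ and an additive $D$, the cost of alternation is determined by the transition probabilities and the first two moments of the outcomes. An efficient learner can match that cost. Two questions remain.

**The size of $\Lambda$.** Our polynomial has large degree, and we have not optimized it. The results give the correct power of $T$ on each instance. They do not improve the dependence on $S,A,K$ in worst-case bounds.

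**Computing the exponent.** The planner solves the relaxation at only a few matrices $\Sigma$ and never evaluates the supremum defining $\Phi$. For integer counters, Zuleger and Ajdarów compute the exponent in polynomial time. We do not know whether this is possible for general semi-algebraic concave rewards.

## Appendix A: Details about the Examples

**Proof of Claim 3.1.** The uniform distribution on states, with action 1, has mean outcome $\mathbf 1/2$. So $\mathrm{opt}=1$ in both parts. Put $z=\sum_{q\le t}(2V_q-\mathbf 1)$, and let $N_i$ count the plays of action $i$.

(i) Here $t\,\mathrm{Reg}(t)=\|z\|_\infty/2$. Suppose $\|z\|_\infty\le n$ throughout. Then $N_K\le n$ and $N_i\le2n(N_{i+1}+1)$, because only action $i+1$ changes $\sigma_i$. Hence $T=O(n^K)$.

Conversely, always play the least $i$ with $\sigma_iz_i<n$. This keeps $\|z\|_\infty\le n$ and gets stuck only when $\sigma_iz_i=n$ for all $i$. Each play of $i+1$ turns $\sigma_iz_i$ from $n$ to $-n$, so it is followed by $2n$ plays of $i$. Since finally $N_K=n$, the rule lasts at least $n^K$ steps.

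(ii) Here $t\,\mathrm{Reg}(t)=\Theta(|z_1|^pt^{1-p}+N_2)$. Let $\alpha=1/(p+1)$. Flip whenever $\sigma_1z_1\ge t^{1-\alpha}$, and otherwise play action 1. Both terms are then $O(T^\alpha)$.

Conversely, suppose $N_2\le T/8$ at time $T$. Then $[T/2,T]$ contains a stretch of length $\Omega(T/(N_2+1))$ without flips. At one of its ends, $|z_1|=\Omega(T/(N_2+1))$. The peak regret is therefore $\Omega(\max\{N_2,\,T/(N_2+1)^p\})=\Omega(T^\alpha)$. If $N_2>T/8$, it is $\Omega(T)$. ∎

**Proof of Claim 3.4.** This is a standard two-point argument; compare Lattimore (2015). Let $g(w)=w$ and $\Delta=T^{-1/4}$. Action 1 always yields $1/2$. Action 2 is Bernoulli with mean $1/2-\Delta$ in one instance and $1/2+\Delta$ in the other. The values of $R^*(T)$ are $0$ and $O(\sqrt T)$, respectively.

If action 2 is played more than $\sqrt T/200$ times in expectation in the first instance, the expected cumulative regret there is $\Omega(T^{1/4})$. Otherwise the relative entropy between the two runs is at most $16\Delta^2\sqrt T/200=0.08$. By Pinsker's inequality, with probability above $1/2$ action 2 is then played at most $T/2$ times in the second instance. The expected cumulative regret there is $\Omega(T^{3/4})$. ∎

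## Appendix B: Auxiliary Results

The first lemma is a controlled version of entrywise perturbation bounds for Markov chains (O'Cinneide 1993).

**Lemma B.1.** *In a stage, declare some transitions $(j,s')$ terminal, including all transitions into $\star$. Let $\mathcal F$ be a set of terminal transitions. Suppose a history-dependent policy always uses probabilities within factors $1\pm\epsilon$ of $\pi$. Then, from any state, its probability of terminating in $\mathcal F$ is within a factor $((1+\epsilon)/(1-\epsilon))^S$ of that under $\pi$.*

*Proof.* Normalize the policy's expected move counts at each state, and use $\pi$ at unvisited states. The resulting stationary policy obeys the same bounds. It has the same expected counts, since the flow equations have a unique solution.

Now pass from $\pi$ to this policy one state at a time. From the state $x$ being changed, the probability in question has the form $\sum_j\pi_ja_j/\sum_j\pi_jb_j$. Here $a_j$ is the probability, after playing $j$, of terminating in $\mathcal F$ before the next decision at $x$, and $b_j$ is the same for any termination. Neither depends on the policy at $x$. So the ratio changes by a factor at most $(1+\epsilon)/(1-\epsilon)$. From any other state, the probability is an affine function of this ratio with nonnegative coefficients. ∎

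The next lemma matches empirical moments exactly by a small change of law. Its truncation is a smooth version of outlier removal (Dunagan and Vempala 2004).

**Lemma B.2.** *Let $\varphi$ be a bounded map into $\mathbb R^\ell$ whose coordinates span the constant function. Let $\hat P$ be the empirical law of $n$ independent samples from $P$. With probability at least $1-2\delta_0$, some probability law $P'$ satisfies*

$$\mathbb E_{P'}\varphi=\mathbb E_{\hat P}\varphi,\qquad\mathrm{aff}(P,P')\ge1-\frac{2\ell^2}{\delta_0^2n}.$$

*Proof.* Work in the range of $G_0=\mathbb E_P[\varphi\varphi^\top]$, and put $b=\delta_0n/\ell$. Define

$$w_i=(1+\varphi^\top G_i^{-1}\varphi/b)^{-1},\qquad G_{i+1}=\mathbb E_P[w_i\varphi\varphi^\top].$$

Both sequences decrease, by induction. Also $\mathbb E_P(1-w_i)=\operatorname{tr}(G_i^{-1}G_{i+1})/b\le\ell/b$ and $w_i\varphi\varphi^\top\preceq bG_i$. Let $u=\lim\sqrt{w_i}$ and $G=\lim G_i$. Then

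$$G=\mathbb E_P[u^2\varphi\varphi^\top],\qquad u^2\varphi\varphi^\top\preceq bG,\qquad\mathbb E_P(1-u)\le\ell/b.$$

The vector $e=\mathbb E_{\hat P}[u\varphi]-\mathbb E_P[u\varphi]$ lies in the range of $G$. With $G^\dagger$ the pseudoinverse, $\mathbb E[e^\top G^\dagger e]\le\ell/n$. By Markov's inequality, with probability $1-2\delta_0$ we have both $e^\top G^\dagger e\le1/b$ and $\mathbb E_{\hat P}(1-u)\le\ell/(b\delta_0)$.

On this event, $\psi=u\varphi^\top G^\dagger e$ satisfies $|\psi|\le1$ and $\mathbb E_P\psi^2\le1/b$. Define the nonnegative measure

$$dP'=u(1+\psi)\,dP+(1-u)\,d\hat P.$$

Since $\mathbb E_P[u\psi\varphi]=e$, it has the required moments. In particular its mass is one, which gives $\mathbb E_P[u\psi]\ge-\mathbb E_{\hat P}(1-u)$. Finally,

$$\mathrm{aff}(P,P')\ge\mathbb E_P\big[u(1+\psi/2-\psi^2/2)\big]\ge1-\frac\ell b-\frac\ell{2b\delta_0}-\frac1{2b}\ge1-\frac{2\ell}{b\delta_0}.\qquad∎$$

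**Lemma B.3.** *Suppose $\mathrm{aff}(P_{sa},P'_{sa})\ge1-\epsilon k_{sa}$ whenever $k_{sa}<1$, where $\epsilon\le1$. For any policy and starting state, the runs in $(P,k)$ and $(P',k)$ are within total variation $\sqrt{2\epsilon}$.*

*Proof.* Let $a_t$ be the infimum, over policies and starting states, of the affinity between the laws of the first $t$ steps. We have $a_0=1$. If $a_t\ge1-\epsilon$, conditioning on the first step gives

$$a_{t+1}\ge\min_{k\in[0,1]}\{k+(1-k)(1-\epsilon k)(1-\epsilon)\}\ge\min_{k\in[0,1]}\{1-(1-k^2)\epsilon\}\ge1-\epsilon.$$

Total variation is at most $\sqrt{2(1-\mathrm{aff})}$. Runs are almost surely finite, so letting $t\to\infty$ proves the lemma. ∎
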